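\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Statistical and computational limits of selection for a misspecified binary model with hinge loss and normal regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recovery of the support of the risk minimizer in high-dimensional binary regression with an arbitrary response function. The predictors are normal with a well-conditioned covariance matrix, the risk satisfies a quadratic margin condition, and its minimizer has at most $k$ non-zero coordinates and norm bounded away from zero and infinity. Let the loss be the hinge loss, the number of predictors be polynomial in the sample size $n$, and $k=n^\nu$. We find the exponent of the smallest coefficient which can be selected consistently. Assuming hardness of Continuous Learning with Errors, we also find the corresponding exponent for polynomial-time procedures. The two exponents differ for every $\nu\in(0,1)$. For $\nu\le1/2$ the thresholds are $k^{1/4}n^{-1/2}$ and $k^{1/2}n^{-1/2}$, up to factors $n^{o(1)}$. The second is attained by Lasso screening followed by the Generalized Information Criterion. The first is attained by an exhaustive search for an approximate symmetry of the risk, and this upper bound holds for every convex Lipschitz loss. Both lower bounds hold already for independent predictors.
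\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\RR^p\times\{0,1\}$, where $p$ and the distribution may change with $n$. No model is assumed for the response function $q(x)=P(Y=1|X=x)$. For a convex Lipschitz loss $\rho$ put
\[
R(b)=E\rho(b^TX,Y),\qquad \beta^*=\arg\min_{b\in\RR^p}R(b),
\]
and let $s^*=\supp\beta^*$ and $\beta^*_{min}=\min_{j\in s^*}|\beta_j^*|$. The task is to find $s^*$, knowing that $|s^*|\le k$. Our main example is the hinge loss $\rho(t,y)=(1-(2y-1)t)_+$, for which $s^*$ is the set of predictors used by the population linear support vector machine.

\citet{KM19} proposed for this task the Screening and Selection (SS) procedure. It orders the predictors by Lasso and minimizes the Generalized Information Criterion (GIC) over the resulting nested family. For predictors with subgaussian coordinates they proved consistency under conditions which include $\beta^*_{min}\gg k\sqrt{\log p/n}$ and a GIC penalty larger than $k\log p$. These requirements grow with $k$. In contrast, suppose that $X$ is standard normal and $q$ depends on one linear combination of predictors. Then $\beta^*$ is collinear with that combination \citep{Brillinger82,LiDuan89}, and coefficients of order $\sqrt{\log p/n}$ can be selected, see \citet{Neykov16} and Remark \ref{rem_semi}. This raises two questions. Is the dependence on $k$ a real cost of arbitrary misspecification? If so, can SS be improved?

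We answer both for the hinge loss and normal predictors. Suppose that the covariance matrix is well conditioned, $R$ grows quadratically around $\beta^*$, the norm of $\beta^*$ is of order one, and $p$ is polynomial in $n$. For $k=n^\nu$ with $0<\nu\le1/2$, the smallest value of $\beta^*_{min}$ permitting consistent selection is, up to factors $n^{o(1)}$,
\[
\frac{k^{1/4}}{\sqrt n}\ \text{ for unrestricted procedures},\qquad
\frac{k^{1/2}}{\sqrt n}\ \text{ for polynomial-time procedures}.
\]
The lower bound in the second statement assumes hardness of Continuous Learning with Errors (CLWE). This follows from the quantum hardness of worst-case lattice problems \citep{BRST21}. The second threshold is attained by SS. Thus SS is far from statistically optimal, and yet, under this assumption, no efficient procedure improves on it by a power of $n$. Corollary \ref{cor_main} gives both exponents for all $\nu\in(0,1)$. Without a useful bound on sparsity the thresholds become $n^{-3/10}$ and $n^{-1/4}$.

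The order $\sqrt{k\log p/n}$ is the Euclidean error of Lasso for Lipschitz losses \citep{vdG08,Peng16}. Existing selection results for support vector machines, such as \citet{Zhang16}, assume regular conditional densities, as does the Bahadur representation of \citet{Koo08}, and they require stronger signals. Single coordinates of an M-estimator can be improved by bias correction when the problem is smooth \citep{Lin24,Chang26}. This is not available here, since the gradient of $R$ is in general only Lipschitz. Moreover, a general Lipschitz functional of a $k$-dimensional normal mean cannot be estimated faster than $\sqrt{k/n}$ \citep{KZ21}.

Our upper bound rests on a property specific to risks of linear predictors. Near any point, the increments of the gradient of $R$ are almost equivariant under all rotations fixing a suitable subspace of dimension about $\sqrt k$. Once such a subspace is found, the remaining directions influence a given coefficient only through one norm, which can be estimated accurately. The proof of this property is an energy increment argument in the manner of \citet{FK99}. Low-dimensional approximations of functions of normal vectors were used for other purposes by \citet{DMN21}.

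Finding the subspace is the computationally hard step. Computational gaps are known for sparse principal components \citep{BR13}, ill-conditioned sparse regression \citep{ZWJ14} and single-index models with links having vanishing low-order terms \citep{Damian24}. Periodic labels built from CLWE were used by \citet{SZB21}, \citet{DKR23} and \citet{Tiegel23} to prove hardness of non-convex learning problems. Here the risk is convex, the predictors are independent, and $\beta^*$ is easy to estimate to within $\sqrt{k\log p/n}$. The difficulty is that the hidden direction has to be aligned with $\beta^*$, so the labels leak information about it. We simulate this leak by sampling from a normal posterior. Similar decompositions of normal vectors appear in work on Learning with Errors with side information \citep{BD20,Kim23}.

Section 2 lists the conditions and proves the approximate symmetry (Lemma \ref{lem_sym}). Section 3 treats Lasso and SS (Theorem \ref{th_SS}). It is a routine sharpening of known arguments, included because it is needed later. Section 4 contains the new procedure (Theorem \ref{th_upper}). Section 5 contains the statistical and computational lower bounds (Theorems \ref{th_stat} and \ref{th_comp}), and Section 6 combines the results.

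\section{Definitions and auxiliary results}

We write $\|\cdot\|$ for the Euclidean and operator norms. Fix $L>0$ and $A\ge1$. The following conditions are used throughout.
\begin{description}
\item[(LL)] For $y=0,1$ the function $\rho(\cdot,y)$ is convex and Lipschitz with constant $L$.
\item[(N)] $X\sim\ND_p(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/A,A]$.
\item[(MC)] $R$ has a minimizer $\beta^*$ with $1/A\le\|\beta^*\|\le A$, and
\[
R(b)-R(\beta^*)\ge\|b-\beta^*\|^2/A\quad\text{whenever }\|b-\beta^*\|\le1/A .
\]
\end{description}
Condition (MC) is a Euclidean version of the margin conditions of \citet{KM19}. Let $\PC(k,\tau)$ be the class of distributions satisfying (N), (MC), $|s^*|\le k$ and $\beta^*_{min}\ge\tau$. Let $\PC_I(k,\tau)$ be its subclass with $\Sigma=I$. A procedure $\hat s^*$ is \emph{consistent} on a class if the supremum of $P(\hat s^*\ne s^*)$ over the class tends to zero. Procedures may use $\rho,A,k,\tau$, but not $\Sigma$.

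We always assume that
\[
p\ge n,\qquad k\lambda^2\to0,\qquad\text{where }\lambda=\sqrt{\log p/n},
\]
and that $n$ is large. Positive constants $c,C$ depend only on $A$ and $L$ and may change from line to line. Statements about probabilities tending to one are uniform over the class.

Let $\psi(\cdot,y)$ be the right derivative of $\rho(\cdot,y)$. For $b\ne0$ the variable $b^TX$ has a density, so $R$ is differentiable at $b$ with gradient
\[
F(b)=E[X\psi(b^TX,Y)].
\]
In particular $F(\beta^*)=0$. The first lemma says that increments of $\psi$ are concentrated on a set determined by one linear combination of predictors. Its proof is in the Appendix.

\begin{lemma}\label{lem_env}
Assume (LL) and (N). Let $1/(2A)\le\|b\|\le2A$, $S=b^TX$, $t>0$ and
\[
\delta_\Delta=\sum_{y=0}^1|\psi(S+\Delta^TX,y)-\psi(S,y)|.
\]
There is a positive function $\chi$ with $E\chi(S)\le Ct$ such that for all $\|\Delta\|\le t$, $\|u\|\le1$ and $j\ge1$
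\begin{equation}\label{eq_env}
E[(u^TX)^2\delta_\Delta^2\,|\,S]\le\chi(S)^2,\qquad E|u^TX\,\delta_\Delta|^j\le j!\,C^jt .
\end{equation}
In particular, $\|F(b+\Delta)-F(b)\|\le C\|\Delta\|$ for all $\Delta\ne-b$.
\end{lemma}

\begin{lemma}[Approximate symmetry]\label{lem_sym}
Assume (LL) and (N). Let $1/(2A)\le\|b\|\le2A$, $0<t\le1/(4A^2)$, $m\in\mathbb N$ and $G(\Delta)=F(b+\Delta)-F(b)$. There is a subspace $V\subseteq\RR^p$ with $\dim V\le2m$ such that
\[
\|O^TG(O\Delta)-G(\Delta)\|\le Ct/\sqrt m
\]
for all $\|\Delta\|\le t$ and all matrices $O$ which satisfy $O^T\Sigma O=\Sigma$ and $Ov=v$ for $v\in V$.
\end{lemma}

\begin{proof}
Such matrices satisfy $\|O\|\le A$. Take $\chi$ from Lemma \ref{lem_env} with radius $At$, and write $M=E\chi(S)\le Ct$. For a subspace $V\ni b$ let $q_V$ be the conditional expectation of $q(X)$ given $(v^TX)_{v\in V}$. Let $G_V$ be defined as $G$, but with response function $q_V$. Put $\mathcal E(V)=E[\chi(S)q_V^2]\in[0,M]$.

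Let $\bar\psi=\psi(\cdot,1)-\psi(\cdot,0)$. For $\|\Delta\|\le At$ and $\|u\|\le1$ set
\[
h=u^TX\{\bar\psi(S+\Delta^TX)-\bar\psi(S)\},\qquad V'=V+\operatorname{span}(\Delta,u).
\]
Since $h$ is a function of $(v^TX)_{v\in V'}$,
\[
u^T\{G(\Delta)-G_V(\Delta)\}=E[(q(X)-q_V)h]=E[(q_{V'}-q_V)h].
\]
By the Cauchy--Schwarz inequality and (\ref{eq_env}), the square of this quantity is at most
\[
E[\chi(S)(q_{V'}-q_V)^2]\;E[h^2/\chi(S)]\le\{\mathcal E(V')-\mathcal E(V)\}M .
\]
Here we used that $\chi(S)$ is a function of $(v^TX)_{v\in V}$.

Start with $V=\operatorname{span}(b)$. As long as $\|G(\Delta)-G_V(\Delta)\|>M/\sqrt m$ for some $\|\Delta\|\le At$, replace $V$ by a space $V'$ witnessing this. Each step increases $\mathcal E$ by more than $M/m$, so there are fewer than $m$ steps. We end with $\dim V\le2m$ and $\|G-G_V\|\le M/\sqrt m$ on the ball of radius $At$.

If $O$ is as in the statement, then $O^TX$ has the law of $X$, and $v^TO^TX=v^TX$ for $v\in V$. Replacing $X$ by $O^TX$ therefore changes neither $S$ nor $q_V$. This gives $O^TG_V(O\Delta)=G_V(\Delta)$, and the lemma follows.
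\end{proof}

Let $R_n(b)=n^{-1}\sum_i\rho(b^TX_i,Y_i)$, $W(b)=R(b)-R(\beta^*)$ and $W_n(b)=R_n(b)-R_n(\beta^*)$.

\begin{lemma}\label{lem_dev}
Under (LL), (N) and (MC) there is a constant $C_0$ such that, with probability tending to one,
\[
|W_n(b)-W(b)|\le C_0\lambda(\|b-\beta^*\|_1+\lambda)\quad\text{for all }\|b-\beta^*\|\le1 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal W(t)$ be the supremum of $|W_n-W|$ over $\|b-\beta^*\|_1\le t$, and let $\epsilon_i$ be independent random signs. Symmetrization and the contraction inequality \citep[Theorem 4.12]{LT91} give, for $a>0$,
\[
Ee^{a\mathcal W(t)}\le E\exp\Big(4aLt\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_\infty\Big)\le2p\exp(8Aa^2L^2t^2/n).
\]
Hence $P(\mathcal W(t)>C\lambda t)\le2p^{-2}$. Apply this to the $O(\log p)$ radii $t=2^i\lambda\le2\sqrt p$, $i\ge0$.
\end{proof}

\section{Properties of Lasso and of SS procedure}

Let $\hat\beta_L$ minimize $R_n(b)+2C_0\lambda\|b\|_1$. Let $\mathcal M$ consist of the index sets of the $1,2,\ldots,k$ coordinates of $\hat\beta_L$ which are largest in absolute value, with ties broken by index. SS returns the minimizer over $w\in\mathcal M$ of
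\[
GIC(w)=n\inf_{\supp b\subseteq w}R_n(b)+a_n|w| .
\]
For the hinge loss this requires $k+1$ linear programs.

\begin{theorem}\label{th_SS}
Assume (LL). There are constants $C_1,C_2$ such that on $\PC(k,\tau)$, for any $\tau$,
\[
P(\|\hat\beta_L-\beta^*\|\le C_1\sqrt k\lambda)\to1 .
\]
If $\tau\ge C_2\sqrt k\lambda$, then SS with $a_n=C_1k\log p$ is consistent on $\PC(k,\tau)$.
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{lem_dev} and write $\Delta=b-\beta^*$. Suppose that $\|\Delta\|\le1/A$ and that the Lasso criterion at $b$ does not exceed its value at $\beta^*$. Then
\begin{align*}
\|\Delta\|^2/A&\le C_0\lambda(\|\Delta\|_1+\lambda)+2C_0\lambda(\|\Delta_{s^*}\|_1-\|\Delta_{s^{*c}}\|_1)\\
&\le3C_0\lambda\sqrt k\|\Delta\|+C_0\lambda^2 ,
\end{align*}
so $\|\Delta\|\le C_1\sqrt k\lambda<1/A$. The sublevel set of the criterion is convex and contains $\beta^*$. Hence the same bound holds for all its points, including $\hat\beta_L$. If $C_2>2C_1$, it follows that $s^*\in\mathcal M$.

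If $|\supp b|\le k$, then $\|\Delta\|_1\le\sqrt{2k}\|\Delta\|$, and
\[
W_n(b)\ge\min(\|\Delta\|^2,A^{-2})/(2A)-Ck\lambda^2 .
\]
For $\|\Delta\|\le1/A$ this follows from Lemma \ref{lem_dev} and (MC), and it extends along rays by convexity. Enlarge $C_1$ so that it exceeds the last constant $C$. Then every proper superset of $s^*$ in $\mathcal M$ has larger GIC than $s^*$. If $w\subset s^*$ misses $j\ge1$ indices, then $\|\Delta\|^2\ge j\tau^2$ and $j\tau^2\le A^2$. Consequently
\[
GIC(w)-GIC(s^*)\ge nj\tau^2/(2A^5)-Ck\log p-ja_n,
\]
which is positive for large $C_2$.
\end{proof}

\section{Selection below the Lasso error for a general loss function}

Put
\[
m=\lceil\sqrt k\,\rceil,\qquad r=5C_1\sqrt k\lambda,\qquad \zeta=k^{1/4}\lambda+(k\lambda^2)^{3/4}.
\]
Split the sample into four parts of size $\lfloor n/4\rfloor$. Compute Lasso on the first part. Let $T$ be the index set of its $k$ largest coordinates in absolute value, and let $\tilde b$ be obtained by setting the other coordinates to zero. Define
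\begin{gather*}
\mathcal S_j=\{u\in\RR^p:|\supp u\setminus T|\le j\},\qquad
\mathcal D(t)=\{\Delta\in\mathcal S_m:\|\Delta\|\le t\},\\
\|\theta\|_*=\sup\{\theta^Tu:u\in\mathcal S_{2m},\ \|u\|\le1\}.
\end{gather*}
Let $\RR^T$ denote the vectors supported on $T$. A pair $(\Gamma,U)$ is \emph{admissible} if $\Gamma$ is a symmetric $p\times p$ matrix with eigenvalues in $[1/A,A]$ and $U$ is a subspace of $\RR^T$ of codimension at most $2m$. Let $\mathcal O(\Gamma,U)$ be the group of matrices $O$ with $O^T\Gamma O=\Gamma$ which fix every vector $\Gamma$-orthogonal to $U$. For such $O$ we have $Ou-u\in U$ for all $u$. Therefore
\begin{equation}\label{eq_group}
O\mathcal S_j=\mathcal S_j,\qquad\|O\|\le A,\qquad\|O^T\theta\|_*\le A\|\theta\|_* .
\end{equation}

The procedure continues as follows.
\begin{enumerate}
\item Let $[\Delta]$ be $\Delta$ with coordinates rounded towards zero to multiples of $1/p$. Let $\hat G(\Delta)$ be the average, over the second part, of
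\[
X_i\{\psi((\tilde b+[\Delta])^TX_i,Y_i)-\psi(\tilde b^TX_i,Y_i)\}.
\]
\item Choose an admissible pair $(\Gamma,U)$ which minimizes, to within $\zeta$, the defect
\[
\sup\{\|O^T\hat G(O\Delta)-\hat G(\Delta)\|_*:O\in\mathcal O(\Gamma,U),\ \Delta\in\mathcal D(Ar)\}.
\]
\item Let $\theta^{(1)}$ and $\theta^{(2)}$ be the averages of $X_i\psi(\tilde b^TX_i,Y_i)$ over the third and the fourth part.
\item For each $j\le p$ let $U_j=\{u\in U:u_j=0\}$. Let the columns of $B$ form a $\Gamma$-orthonormal basis of $U_j$, with first column $u^\circ$, and let $\Pi=BB^T\Gamma$. Put
\[
\hat\sigma=(\theta^{(1)T}BB^T\theta^{(2)})_+^{1/2},\qquad
\check\theta=(I-\Pi)^T\theta^{(1)}+\hat\sigma\,\Gamma u^\circ .
\]
If $U_j=\{0\}$, put $\check\theta=\theta^{(1)}$. Let $\hat\Delta$ minimize $\|\hat G(\Delta)+\check\theta\|_*$ over $\mathcal D(Ar)$, and set $\hat\beta_j=\tilde b_j+\hat\Delta_j$.
\item Return $\hat s^*=\{j:|\hat\beta_j|>\tau/2\}$.
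\end{enumerate}
The minimum in step 4 exists because $\hat G$ takes finitely many values on $\mathcal D(Ar)$. Since $F$ is continuous, the search in step 2 may be restricted to a countable dense set of pairs. We do not comment further on measurability, and we make no claim about running time.

\begin{theorem}\label{th_upper}
Assume (LL). There is a constant $C$ such that the above procedure is consistent on $\PC(k,\tau)$ whenever
\[
\tau\ge C\Big\{k^{1/4}\sqrt{\frac{\log p}{n}}+\Big(\frac{k\log p}{n}\Big)^{3/4}\Big\}.
\]
\end{theorem}

\begin{proof}
Keeping the $k$ largest coordinates at most doubles the distance from a $k$-sparse vector. By Theorem \ref{th_SS} we may therefore condition on the first part of the sample and assume that $\Delta^*=\beta^*-\tilde b$ satisfies $\|\Delta^*\|\le r$. Then $|s^*\setminus T|\le r^2/\tau^2\le m$, so $\Delta^*\in\mathcal D(r)$. Write $\theta=F(\tilde b)$ and $G(\Delta)=F(\tilde b+\Delta)-\theta$.

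\emph{(i) Estimation of $G$.} Fix a rounded vector $[\Delta]$ with $\Delta\in\mathcal D(A^2r)$ and a unit vector $u$. By (\ref{eq_env}) and Bernstein's inequality,
\[
|u^T\{\hat G(\Delta)-G([\Delta])\}|\le C(\sqrt{rx/n}+x/n)
\]
with probability at least $1-2e^{-x}$. There are at most $p^{Ck}$ rounded vectors. The seminorm $\|\cdot\|_*$ is bounded by twice the maximum over $1/2$-nets of at most $p^{2m}$ spheres of dimension at most $3k$. Take $x=Ck\log p$, so that $x/n\le Cr^2$. Also $\|G(\Delta)-G([\Delta])\|\le C\sqrt k/p\le Cr^{3/2}$ by Lemma \ref{lem_env}. Thus, with probability tending to one,
\begin{equation}\label{eq_G}
\sup_{\Delta\in\mathcal D(A^2r)}\|\hat G(\Delta)-G(\Delta)\|_*\le Cr^{3/2}\le C\zeta .
\end{equation}

\emph{(ii) The chosen pair has a small defect.} Take $V$ from Lemma \ref{lem_sym} with $b=\tilde b$ and $t=Ar$. Let $U_0$ consist of the vectors in $\RR^T$ which are $\Sigma$-orthogonal to $V$. The pair $(\Sigma,U_0)$ is admissible, and its group fixes $V$. By Lemma \ref{lem_sym}, (\ref{eq_group}) and (\ref{eq_G}), its defect is at most $C(r/\sqrt m+\zeta)\le C\zeta$. The same bound, with a larger constant, then holds for the chosen pair $(\Gamma,U)$. From now on we condition also on the second part.

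\emph{(iii) The vector $\check\theta$ is close to a rotation of $\theta$.} Fix $j$ and put $\xi_l=\theta^{(l)}-\theta$ for $l=1,2$. These vectors are independent, and $u^T\xi_l$ is subgaussian with parameter $C\|u\|^2/n$ for every $u$. The bounds in this step fail with probability $O(p^{-2})$, so they hold simultaneously for all $j$.

Let $\sigma=\|B^T\theta\|$. We have $\|B\|\le\sqrt A$, and $B$ has at most $k$ columns, so $\|B^T\xi_1\|\le C\sqrt k\lambda$. Conditioning on $\xi_1$ gives $|\xi_1^TBB^T\xi_2|\le C\sqrt k\lambda^2$. Also $|\theta^TBB^T\xi_l|\le C\sigma\lambda$. Hence $|\hat\sigma^2-\sigma^2|\le C(\sigma\lambda+\sqrt k\lambda^2)$. Considering separately $\sigma\ge k^{1/4}\lambda$ and $\sigma<k^{1/4}\lambda$, we obtain
\[
|\hat\sigma-\sigma|\le Ck^{1/4}\lambda .
\]
The projection $I-\Pi$ has norm at most $A$ and annihilates $U_j$. It therefore maps $\mathcal S_{2m}$ into a union of at most $p^{2m}$ subspaces of dimension at most $4m+1$. A union bound over nets gives
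\[
\|(I-\Pi)^T\xi_1\|_*\le C\sqrt m\lambda .
\]
Write $\Pi^T\theta=\sigma\Gamma u^\theta$, where $u^\theta\in U_j$ has unit $\Gamma$-norm. Choose $O\in\mathcal O(\Gamma,U_j)\subseteq\mathcal O(\Gamma,U)$ with $Ou^\theta=u^\circ$. Then $O^T\Gamma u^\circ=\Gamma u^\theta$ and $(I-\Pi)O=I-\Pi$, so
\begin{equation}\label{eq_theta}
\|O^T\check\theta-\theta\|_*=\|(I-\Pi)^T\xi_1+(\hat\sigma-\sigma)\Gamma u^\theta\|_*\le C\zeta .
\end{equation}
If $U_j=\{0\}$, the same bound holds with $O=I$ and $\Pi=0$.

\emph{(iv) Conclusion.} Apply the bound on the defect with $O^{-1}$, and combine it with (\ref{eq_group})--(\ref{eq_theta}). For every $\Delta\in\mathcal D(Ar)$ this gives
\[
\|O^T\{\hat G(\Delta)+\check\theta\}-F(\tilde b+O^{-1}\Delta)\|_*\le C\zeta .
\]
At $\Delta=O\Delta^*\in\mathcal D(Ar)$ the gradient vanishes. So the minimum in step 4 is at most $C\zeta$, and $b'=\tilde b+O^{-1}\hat\Delta$ satisfies $\|F(b')\|_*\le C\zeta$. Since $b'-\beta^*\in\mathcal S_{2m}$ and $\|b'-\beta^*\|\le(A^2+1)r\le1/A$, condition (MC) and convexity yield
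\[
\|b'-\beta^*\|^2/A\le R(b')-R(\beta^*)\le F(b')^T(b'-\beta^*)\le C\zeta\|b'-\beta^*\| .
\]
The matrix $O$ is unknown, but $O^{-1}\hat\Delta-\hat\Delta\in U_j$, so $b'_j=\hat\beta_j$. Thus $\max_j|\hat\beta_j-\beta^*_j|\le C\zeta$, and thresholding at $\tau/2$ recovers $s^*$.
\end{proof}

\section{Lower bounds for the hinge loss}

In this section $\rho$ is the hinge loss, $X\sim\ND_p(0,I)$, $\tilde Y=2Y-1$, and
\begin{equation}\label{eq_regime}
k=\lfloor n^\nu\rfloor\ \text{ for some }\nu\in(0,1),\qquad\tau\sqrt k\to0 .
\end{equation}
The last condition is natural, because $|s^*|\tau^2\le A^2$ on $\PC(k,\tau)$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $N$ for a standard normal variable.

\subsection{Perturbations of a single-index model}

Let $e$ be the unit vector with equal positive entries on $\{2,\ldots,k\}$ and zeros elsewhere. Let $\mathcal H$ be its orthogonal complement in $\RR^{\{2,\ldots,k\}}$, which has dimension $\ell=k-2$. Put $S=e^TX$, let $Z$ be the projection of $X$ on $\mathcal H$, and let $X_{(1)}$ be the first coordinate of $X$. For $\gamma\in\mathcal H$ and a function $h=h(S,Z)$ with $|h|\le1/4$, define $P_{\gamma,h}$ by
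\[
f(X):=E(\tilde Y|X)=\Phi(v^TX)-\tfrac12+\sgn(X_{(1)})\,h,\qquad v=e+\gamma .
\]
Let $J(t)=(1+I\{|t|<1\})/2$.

\begin{lemma}\label{lem_family}
There are absolute constants $A_0,\eta,c,C>0$ such that the following holds for $\|\gamma\|\le c$. Under $P_{\gamma,0}$ the risk minimizer is $\bar\beta=\eta_\gamma v$, where $\eta_\gamma$ depends only on $\|\gamma\|$ and $|\eta_\gamma-\eta|\le C\|\gamma\|^2$. Under $P_{\gamma,h}$ condition (MC) holds for all $A\ge A_0$, we have $s^*\subseteq\{1,\ldots,k\}$, and
\[
c|D|\le|\beta_1^*|\le\|\beta^*-\bar\beta\|\le C|D|,\qquad\text{where }D=E[hJ(\eta_\gamma v^TX)].
\]
\end{lemma}

\begin{proof}
As $1/8\le q\le7/8$, the risk is the sum of a convex function and $\Lambda(\|b\|)/8$, where $\Lambda(t)=E(t|N|-1)_+$. We have $\Lambda'(t)=2\varphi(1/t)>0$ and $\Lambda''(t)=2t^{-3}\varphi(1/t)>0$. So $R$ is locally strongly convex on every annulus $c\le\|b\|\le C$, with a constant depending only on the annulus. Moreover,
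\[
R(b)\ge E|b^TX|/8,\qquad R(b)\ge1-\|b\|,\qquad R(tv)\le1-ct+t^2\|v\|^2\quad(t>0),
\]
where the last bound uses $E\tilde Yv^TX\ge c$. Hence the minimizer lies in a fixed annulus and (MC) holds. By convexity, for $b$ in this annulus,
\begin{equation}\label{eq_mono}
c\|b-\beta^*\|^2\le F(b)^T(b-\beta^*).
\end{equation}

If $f$ depends only on the projection of $X$ on a subspace, then by Jensen's inequality the minimizer lies in that subspace. This gives $s^*\subseteq\{1,\ldots,k\}$ and $\bar\beta=\eta_\gamma v$. We have $\eta_\gamma>0$ because $R(b)\ge1-b^TE\tilde YX$. By rotation invariance $\eta_\gamma$ depends only on $\|\gamma\|$. Put $\eta=\eta_0$.

Direct calculation shows that
\begin{equation}\label{eq_grad}
F(b)=F_0(b)-E[Xf(X)J(b^TX)],
\end{equation}
where $F_0$ does not depend on $f$. For $f=\Phi(v^TX/\|v\|)-1/2$ the minimizer is $\eta v/\|v\|$. This $f$ differs from $\Phi(v^TX)-1/2$ by at most $C\|\gamma\|^2$. So under $P_{\gamma,0}$ we have $\|F(\eta v/\|v\|)\|\le C\|\gamma\|^2$, and (\ref{eq_mono}) gives the bound on $\eta_\gamma$.

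Under $P_{\gamma,h}$, formula (\ref{eq_grad}) shows that $F(\bar\beta)$ has first coordinate $-\sqrt{2/\pi}\,D$ and all other coordinates zero. Thus $c\|\bar\beta-\beta^*\|^2\le|D||\beta^*_1|$ by (\ref{eq_mono}), and $|D|\le C\|\bar\beta-\beta^*\|$ by Lemma \ref{lem_env}. Since $\bar\beta_1=0$, these inequalities imply the claim.
\end{proof}

From now on $A\ge A_0$. Suppose that $\|\gamma\|\to0$ and $\|\gamma\|_\infty\le1/(2\sqrt k)$, so that $\bar\beta_j\ge c/\sqrt k$ for $2\le j\le k$. Suppose also that either $D=0$, or $|D|$ lies between two sufficiently large constant multiples of $\tau$. Then Lemma \ref{lem_family} and (\ref{eq_regime}) give
\begin{equation}\label{eq_member}
P_{\gamma,h}\in\PC_I(k,\tau),\qquad\text{and}\qquad1\in s^*\iff D\ne0 .
\end{equation}

We next construct an oscillating perturbation aligned with $v$. For $\omega>0$ and $0\le a\le1/8$ put
\[
\kappa^2=\frac{\ell}{9n},\qquad K(s)=\exp\Big\{-\frac{(s-1/\eta)^2}{2\kappa^2}\Big\},\qquad h_{\gamma,a}=aK(S)\sin\{\omega(v^TX-1/\eta)\}.
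\]
Let $Q_a$ be the law of $n$ observations from $P_{\gamma,h_{\gamma,a}}$, when $\gamma\sim\ND_\ell(0,I/(9n))$ is drawn once in $\mathcal H$.

\begin{lemma}\label{lem_osc}
Let $\omega\kappa\to\infty$, $\omega\kappa^2\to0$ and $a=C_3\tau\omega\le1/8$, where $C_3$ is a sufficiently large constant. If a procedure has error probability at most $\alpha$ on $\PC_I(k,\tau)$, then the test $I\{1\in\hat s^*\}$ distinguishes $Q_0$ from $Q_a$ with both error probabilities at most $\alpha+o(1)$.
\end{lemma}

\begin{proof}
With probability tending to one, $\kappa/2\le\|\gamma\|\le2\kappa$ and $\|\gamma\|_\infty\le1/(2\sqrt k)$. By (\ref{eq_member}) it suffices to show that then $ca/\omega\le|D|\le Ca/\omega$. We have
\[
D=a\int H(x)\sin\{\omega(x-1/\eta)\}J(\eta_\gamma x)\,dx,
\]
where $H$ is the convolution of $K\varphi$ with the density of $\ND(0,\|\gamma\|^2)$. The function $H$ is a constant of order $\kappa$ times a normal density with mean $1/\eta+O(\kappa^2)$ and variance of order $\kappa^2$. Let $x_\gamma=1/\eta_\gamma=1/\eta+O(\kappa^2)$. Then
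\[
c\le H(x_\gamma)\le C,\qquad H(-x_\gamma)=o(1),\qquad\sup|H'|+\int|H''|\le C/\kappa .
\]
The function $J(\eta_\gamma x)$ is constant apart from jumps of size $1/2$ at $\pm x_\gamma$. Integrating by parts twice on each of the three intervals gives
\[
D=-\frac a{2\omega}\Big[H(x_\gamma)\cos\{\omega(x_\gamma-1/\eta)\}+o(1)+O\Big(\frac1{\omega\kappa}\Big)\Big].
\]
The cosine tends to one because $\omega\kappa^2\to0$.
\end{proof}

The probit part of the labels carries information about $\gamma$. The next lemma shows that this part can be generated without knowing $\gamma$. Consider an \emph{input of strength $a$}, that is, triples $(S_i,Z_i,z_i)$, $i\le n$, with
\begin{equation}\label{eq_input}
z_i=\omega g^TZ_i+\varepsilon_i\pmod{2\pi}.
\end{equation}
Here $g\sim\ND_\ell(0,I/(18n))$, the vectors $Z_i\sim\ND_\ell(0,I)$ and the identically distributed pairs $(S_i,\varepsilon_i)$ are all independent, and $S_i\sim\ND(0,1)$. Given $S_i$, the angle $\varepsilon_i$ is symmetric and $E(\cos\varepsilon_i|S_i)=4aK(S_i)$. Uniform angles $z_i$, independent of all other variables, form an input of strength $0$.

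\begin{lemma}\label{lem_sim}
There is a randomized algorithm, with running time polynomial in $n$ and $p$ and not using $a$, which maps an input of strength $a$ to a sample whose law is within $o(1)$ of $Q_a$ in total variation.
\end{lemma}

\begin{proof}
Form $X_i$ from $S_i$, $Z_i$ and independent standard normal remaining coordinates. Let $\ZZ$ be the matrix with rows $Z_i^T$. With probability tending to one $\|\ZZ\|\le3\sqrt n$, and we consider only this case. Then
\[
\Omega=(9nI+\ZZ^T\ZZ)^{-1}\succeq I/(18n).
\]
Using only $\ZZ$ and fresh randomness, draw
\[
M\sim\ND_n\big(0,I+\ZZ\ZZ^T/(9n)\big),\qquad\gamma_0\sim\ND_\ell\big(\Omega\ZZ^TM,\ \Omega-I/(18n)\big).
\]
Define $\gamma=\gamma_0+g$, which the algorithm does not compute. Given $(\ZZ,M)$ it has law $\ND_\ell(\Omega\ZZ^TM,\Omega)$. This is the posterior in the model
\[
\gamma\sim\ND_\ell(0,I/(9n)),\qquad M_i=\gamma^TZ_i+N_i,
\]
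with independent standard normal $N_i$, and $M$ has the marginal law of this model. So $(\gamma,M)$ follows this model given $\ZZ$. It is also independent of the pairs $(S_i,\varepsilon_i)$.

Independently for each $i$, with probability $1/2$ put $\tilde Y_i=\sgn(S_i+M_i)$. Otherwise let $\tilde Y_i$ be a random sign with mean
\[
\tfrac12\sgn(X_{i1})\sin\{z_i+\omega(\gamma_0^TZ_i+S_i-1/\eta)\}
=\tfrac12\sgn(X_{i1})\sin\{\omega(v^TX_i-1/\eta)+\varepsilon_i\}.
\]
Given $\gamma$ and the predictors, the labels are independent. Averaging over $N_i$ and $\varepsilon_i$ shows that their means are $\Phi(v^TX_i)-1/2+\sgn(X_{i1})h_{\gamma,a}(S_i,Z_i)$, as required.
\end{proof}

\subsection{Statistical lower bound}

\begin{theorem}\label{th_stat}
Let $\rho$ be the hinge loss, $A\ge A_0$, and assume (\ref{eq_regime}). If
\[
\tau=o\big(k^{1/4}n^{-1/2}\big)\qquad\text{or}\qquad\tau=o\big((k/n)^{3/4}/\log n\big),
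\]
then every procedure satisfies $\liminf_n\sup_{P\in\PC_I(k,\tau)}P(\hat s^*\ne s^*)\ge1/2$.
\end{theorem}

\begin{proof}
In both cases we use the second moment method for mixtures \citep{IS03}.

\emph{First case.} Let $t$ be a large constant multiple of $\tau$ and let $\ell'=\lfloor(k-1)/2\rfloor$. For $i\le\ell'$ put $\gamma_{2i}=-\gamma_{2i+1}=\pm t/\sqrt{2\ell'}$ with independent random signs, and let the other coordinates vanish. Then $\gamma\in\mathcal H$ and $\|\gamma\|=t$. Take
\[
h=\tfrac14(I\{|\eta S|<1\}-h_0),
\]
with $h_0\in[0,1]$ chosen so that $D=0$ under $P_{\gamma,h}$. The choice is the same for all signs. Subtracting this zero from the value of $D$ under $P_{0,h}$, we find that the latter equals
\[
\tfrac18P\big(|\eta S|<1\le|\eta_\gamma(S+tN)|\big)+O(t^2).
\]
Here $N$ is independent of $S$, and we used $\eta_\gamma=\eta+O(t^2)$. This quantity is of exact order $t$. By (\ref{eq_member}), all these distributions belong to $\PC_I(k,\tau)$, and $1\in s^*$ only under $P_{0,h}$.

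Write $f_\gamma$ for the function $f$ of $P_{\gamma,h}$. The expectation under $P_{0,h}$ of the product of the one-observation likelihood ratios for $\gamma$ and $\gamma'$ is
\[
1+E\frac{(f_\gamma-f_0)(f_{\gamma'}-f_0)}{1-f_0^2}=1+c_n\gamma^T\gamma'+O(t^4),\qquad0\le c_n\le1 .
\]
To see this, expand $f_\gamma-f_0=\Phi(S+\gamma^TZ)-\Phi(S)$ to the second order. The third-order terms of the product have mean zero, because $f_0$ does not depend on $Z$. Averaging the $n$th power over independent $\gamma,\gamma'$, we see that the $\chi^2$ divergence of the mixture from $P_{0,h}^n$ is at most
\[
\exp\{Cnt^4+n^2t^4/(2\ell')\}-1\to0 .
\]

\emph{Second case.} Put $\omega=\kappa^{-1}\log n$ and $a=C_3\tau\omega$. Then $a^2=o(\kappa)$, and Lemma \ref{lem_osc} applies. In (\ref{eq_input}) let $\varepsilon_i$ have conditional density $\{1+8aK(S_i)\cos\varepsilon\}/(2\pi)$. This is an input of strength $a$. Its $\chi^2$ divergence from the input with uniform angles is
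\[
E_{g,g'}\big(1+32a^2\,EK(S)^2\,e^{-\omega^2\|g-g'\|^2/2}\big)^n-1,
\]
where $g'$ is an independent copy of $g$. We have $EK(S)^2\le C\kappa$ and $P(\|g-g'\|^2<\kappa^2/2)\le e^{-c\ell}$. So the divergence is at most
\[
\exp\big(Cne^{-(\log n)^2/4}\big)-1+\exp(Cna^2\kappa-c\ell).
\]
This tends to zero, since $na^2\kappa=o(\ell)$. By Lemma \ref{lem_sim} the total variation distance between $Q_0$ and $Q_a$ tends to zero, and Lemma \ref{lem_osc} completes the proof.
\end{proof}

\subsection{Computational lower bound}

In the CLWE problem we are given polynomially many pairs $(x_i,z_i)$ with independent $x_i\sim\ND_d(0,I)$. Under the null hypothesis the $z_i$ are uniform angles, independent of each other and of the $x_i$. Under the alternative
\[
z_i=\sqrt{8\pi d}\,u^Tx_i+N_i\pmod{2\pi},
\]
where $u$ is a hidden uniformly distributed unit vector and the $N_i$ are independent standard normal variables. We use the following hypothesis.
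\begin{description}
\item[(H)] No randomized algorithm running in time polynomial in $d$ solves this problem with both error probabilities at most $2/5$ for all large $d$.
\end{description}
In the normalization of \citet{BRST21} this is CLWE with frequency $2\sqrt d$ and noise width $(2\pi)^{-1/2}$. Their main theorem states that, for frequency at least $2\sqrt d$ and noise width in $(0,1)$ with polynomially bounded ratio, an efficient algorithm for CLWE gives an efficient quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As is customary for CLWE, we treat real arithmetic and normal sampling as exact. The sequences $p,k,\tau$ are assumed computable in polynomial time.

\begin{theorem}\label{th_comp}
Let $\rho$ be the hinge loss, $A\ge A_0$, $p\le n^{O(1)}$, and assume (\ref{eq_regime}) and (H). If $\tau\le n^{-\epsilon}\sqrt{k/n}$ for some $\epsilon>0$, then no polynomial-time procedure satisfies
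\[
\sup_{P\in\PC_I(k,\tau)}P(\hat s^*\ne s^*)\le1/3\quad\text{for all large }n .
\]
\end{theorem}

\begin{proof}
Suppose that such a procedure exists. Fix $0<\delta<\min\{\epsilon,\nu,(1-\nu)/2\}$. Given $d$, put
\[
n=\lceil d^{1/\delta}\rceil,\qquad\omega=2\sqrt{8\pi d}/\kappa,\qquad a=C_3\tau\omega .
\]
For large $d$ we have $d<\ell$. Also $\omega\kappa\to\infty$, $\omega\kappa^2\to0$ and $a\to0$, so Lemma \ref{lem_osc} applies. We transform $n$ CLWE pairs into an input for Lemma \ref{lem_sim}.

Extend each $x_i$ to $x_i'\in\RR^\ell$ by independent standard normal coordinates. Draw $\varrho\ge0$ such that $18n\varrho^2$ is chi-squared with $\ell$ degrees of freedom. Since $E\varrho^2=\kappa^2/2$, we have $\varrho\ge\kappa/2$ with probability tending to one, and we consider only this case. Put $\varrho'=(\varrho^2-\kappa^2/4)^{1/2}$ and $z_i'=z_i+\omega\varrho'x'_{i,d+1}$. Under the alternative,
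\[
z_i'=\omega g'^Tx_i'+N_i\pmod{2\pi},\qquad g'=(\kappa u^T/2,\varrho',0,\ldots,0)^T,\qquad\|g'\|=\varrho .
\]
Draw a uniformly distributed orthogonal matrix $O$ and put $Z_i=Ox_i'$ and $g=Og'$. Up to the excluded event, $g\sim\ND_\ell(0,I/(18n))$. The $Z_i$ are standard normal and independent of $g$.

Finally draw $S_i\sim\ND(0,1)$. Keep $z_i'$ with probability $4e^{1/2}aK(S_i)\le1$, and otherwise replace it by a uniform angle. Since $E\cos N=e^{-1/2}$, under the alternative we obtain an input of strength $a$. Under the null hypothesis all angles remain uniform and independent, so we obtain an input of strength $0$.

Lemma \ref{lem_sim} now produces a sample within $o(1)$ of $Q_a$ or $Q_0$, respectively. By Lemma \ref{lem_osc} the procedure distinguishes the two cases with error probabilities at most $1/3+o(1)$. All steps take time polynomial in $d$, which contradicts (H).
\end{proof}

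\section{Thresholds for selection consistency}

For $\nu\in(0,1)$ define
\[
\mu_s(\nu)=\begin{cases}1/2-\nu/4,&\nu\le1/2,\\3(1-\nu)/4,&1/2\le\nu\le3/5,\\3/10,&\nu\ge3/5,\end{cases}
\qquad
\mu_c(\nu)=\begin{cases}(1-\nu)/2,&\nu\le1/2,\\1/4,&\nu\ge1/2.\end{cases}
\]
Note that $\mu_c(\nu)<\mu_s(\nu)<1/2$ for every $\nu$.

\begin{corollary}\label{cor_main}
Let $\rho$ be the hinge loss, $A\ge A_0$, $n\le p\le n^{O(1)}$, $k=\lfloor n^\nu\rfloor$ with $\nu\in(0,1)$, and $\tau=n^{-\mu}$ with $\mu>0$.
\begin{enumerate}
\item If $\mu<\mu_s(\nu)$, there is a procedure consistent on $\PC(k,\tau)$. If $\mu>\mu_s(\nu)$, no procedure is consistent even on $\PC_I(k,\tau)$.
\item If $\mu<\mu_c(\nu)$, then SS, run with sparsity bound $k'=\min(k,\lfloor A^2/\tau^2\rfloor)$, is consistent on $\PC(k,\tau)$. If $\mu>\mu_c(\nu)$ and (H) holds, no polynomial-time procedure is consistent even on $\PC_I(k,\tau)$.
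\end{enumerate}
\end{corollary}

\begin{proof}
We have $\PC(k,\tau)=\PC(k',\tau)$, and $k'$ is of order $n^{\bar\nu}$ with $\bar\nu=\min(\nu,2\mu)$. Put
\[
g_s(x)=\min\{1/2-x/4,\ 3(1-x)/4\},\qquad g_c(x)=(1-x)/2 .
\]
Theorems \ref{th_upper} and \ref{th_SS}, applied with $k'$, give consistency when $\mu<g_s(\bar\nu)$ and $\mu<g_c(\bar\nu)$, respectively. If the strict reverse inequality holds, it also holds with some $\nu'\in(0,\bar\nu)$ in place of $\bar\nu$. Then (\ref{eq_regime}) is satisfied with sparsity $\lfloor n^{\nu'}\rfloor\le k$, and Theorem \ref{th_stat} or \ref{th_comp} applies. Both functions are decreasing, so $g(\bar\nu)=\max\{g(\nu),g(2\mu)\}$ for $g=g_s,g_c$. It remains to note that $\mu=g_s(2\mu)$ at $\mu=3/10$ and $\mu=g_c(2\mu)$ at $\mu=1/4$.
\end{proof}

\begin{remark}\label{rem_semi}
The gap requires a departure from the single-index model. Consider the hinge loss and a distribution in $\PC_I(k,\tau)$ with $q(x)=q_0(\beta^Tx)$. Both $\beta^*$ and $E\tilde YX$ are then multiples of $\beta$. By (MC), $\beta^{*T}E\tilde YX\ge R(0)-R(\beta^*)\ge A^{-3}$, so $E\tilde YX=c'\beta^*$ with $c'\ge A^{-5}$. Thresholding the coordinates of $n^{-1}\sum_i\tilde Y_iX_i$ is therefore consistent when $\tau\ge C\sqrt{\log p/n}$.

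The gap also depends on the loss. For the logistic loss, $\Sigma=I$ and arbitrary $q$, Stein's identity gives $EYX=c''\beta^*$ with $c''\ge c$. The same signal strength then suffices.
\end{remark}

\begin{remark}
The lower bounds are worst-case statements. They use response functions which are discontinuous or oscillate rapidly, and they say nothing about classes of smooth response functions. Theorem \ref{th_upper} holds for every convex Lipschitz loss, but we have proved its sharpness only for the hinge loss. Its proof uses normality of the predictors, and we do not know whether it extends to general subgaussian vectors.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_env}]
Let $\Psi$ be the sum of the Stieltjes measures of $\psi(\cdot,0)$ and $\psi(\cdot,1)$. Its total mass is at most $4L$, and
\[
\delta_\Delta\le\int I\{|z-S|\le|\Delta^TX|\}\,\Psi(dz).
\]
Given $S=s$, the variable $\Delta^TX$ is normal with mean at most $Ct|s|$ in absolute value and variance at most $At^2$. Hence
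\[
P(|\Delta^TX|\ge x\,|\,S=s)\le2\exp\{-x/(Ct(1+|s|))\}.
\]
By Minkowski's inequality, for all $\|\Delta\|\le t$,
\[
E(\delta_\Delta^4|S=s)^{1/4}\le\chi_0(s):=t+2\int\exp\Big\{-\frac{|z-s|}{Ct(1+|s|)}\Big\}\Psi(dz).
\]
The density of $S$ is at most $Ce^{-cs^2}$. For fixed $z$, the integral of the last exponential over $i\le|s|<i+1$ is at most $Ct(i+2)$. Summing over $i$ and integrating over $z$ gives
\[
E[e^{|S|}\chi_0(S)]\le Ct+Ct\sum_{i\ge0}(i+2)e^{i+1-ci^2}\le Ct .
\]
For $\|u\|\le1$ and $j\ge1$ we have $E(|u^TX|^{2j}|S)^{1/2}\le C^j(|S|+\sqrt j)^j$. Taking $j=2$ and applying the Cauchy--Schwarz inequality gives the first bound in (\ref{eq_env}) with $\chi(s)=C(1+|s|)\chi_0(s)$. For the second, use $\delta_\Delta\le4L$ and $(|s|+\sqrt j)^j\le j!\,C^je^{|s|}$ to get
\[
E|u^TX\,\delta_\Delta|^j\le(4L)^{j-1}E\big[C^j(|S|+\sqrt j)^j\chi_0(S)\big]\le j!\,C^jt .
\]
The Lipschitz bound for $F$ is the case $j=1$, $t=\|\Delta\|$.
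\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Berthet and Rigollet(2013)]{BR13}
Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.

\bibitem[Brakerski and D\"ottling(2020)]{BD20}
Z. Brakerski and N. D\"ottling. Hardness of LWE on general entropic distributions. \emph{EUROCRYPT}, 2020.

\bibitem[Brillinger(1982)]{Brillinger82}
D. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth, 1982.

\bibitem[Bruna et~al.(2021)]{BRST21}
J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.

\bibitem[Chang and Kuchibhotla(2026)]{Chang26}
W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

\bibitem[Damian et~al.(2024)]{Damian24}
A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

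\bibitem[De et~al.(2021)]{DMN21}
A. De, E. Mossel and J. Neeman. Robust testing of low dimensional functions. \emph{STOC}, 2021.

\bibitem[Diakonikolas et~al.(2023)]{DKR23}
I. Diakonikolas, D. Kane and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.

\bibitem[Frieze and Kannan(1999)]{FK99}
A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.

\bibitem[Ingster and Suslina(2003)]{IS03}
Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Kim et~al.(2023)]{Kim23}
D. Kim, D. Lee, J. Seo and Y. Song. Toward practical lattice-based proof of knowledge from Hint-MLWE. \emph{CRYPTO}, 2023.

\bibitem[Koltchinskii and Zhilova(2021)]{KZ21}
V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57, 2021.

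\bibitem[Koo et~al.(2008)]{Koo08}
J.-Y. Koo, Y. Lee, Y. Kim and C. Park. A Bahadur representation of the linear support vector machine. \emph{J. Mach. Learn. Res.}, 9, 2008.

\bibitem[Kubkowski and Mielniczuk(2019)]{KM19}
M. Kubkowski and J. Mielniczuk. Selection consistency of Lasso-based procedures for misspecified high-dimensional binary model and random regressors. arXiv:1906.04175, 2019.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li and Duan(1989)]{LiDuan89}
K.-C. Li and N. Duan. Regression analysis under link violation. \emph{Ann. Statist.}, 17, 1989.

\bibitem[Lin et~al.(2024)]{Lin24}
L. Lin, F. Su, W. Mou, P. Ding and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

\bibitem[Neykov et~al.(2016)]{Neykov16}
M. Neykov, J. S. Liu and T. Cai. $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. \emph{J. Mach. Learn. Res.}, 17, 2016.

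\bibitem[Peng et~al.(2016)]{Peng16}
B. Peng, L. Wang and Y. Wu. An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem[Song et~al.(2021)]{SZB21}
M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.

\bibitem[Tiegel(2023)]{Tiegel23}
S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.

\bibitem[van de Geer(2008)]{vdG08}
S. van de Geer. High-dimensional generalized linear models and the Lasso. \emph{Ann. Statist.}, 36, 2008.

\bibitem[Zhang et~al.(2016)]{Zhang16}
X. Zhang, Y. Wu, L. Wang and R. Li. Variable selection for support vector machines in moderately high dimensions. \emph{J. R. Stat. Soc. B}, 78, 2016.

\bibitem[Zhang et~al.(2014)]{ZWJ14}
Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.

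\end{thebibliography}
\end{document}
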